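# Stability and restarts in the hyper-linked environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Borodin call a link analysis algorithm stable if a perturbation moves its output by at most a constant times the weight of the perturbed pages. They showed that random restarts stabilize several algorithms. We prove a converse: when only pages whose forward-links change are charged, every algorithm that is stable on all graphs is a possibly nonlinear random surfer with restarts. For the Euclidean form of this notion, we determine which algorithms, prescribed on an arbitrary class of graphs, have a stable extension to all graphs. We show that the corresponding extension theorem in $\ell_1$ is false. Finally, charging both ends of a changed link, we give a polynomial-time algorithm that is stable in the Euclidean sense on all graphs. It ranks exactly as HITS does whenever HITS has a prescribed eigengap and gives non-negligible weight to a prescribed majority of trusted nodes.

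**keywords** Link analysis, stability, link spamming, PageRank, HITS, Lipschitz extension

## 1 Introduction

HITS [2] and PageRank [3] rank web pages using links that their authors can change at will, and the sensitivity of such algorithms has been studied since they appeared [4–8]. Lee and Borodin [1] proposed measuring a perturbation by the weight that the algorithm itself gives to the pages involved. They showed that PageRank is stable in this sense, that HITS and SALSA are not stable on all graphs, and that versions of both with random restarts are stable.

This leaves two basic questions. Are restarts the only source of stability? And must an algorithm be distorted in order to be stabilized? Randomized HITS, for example, normalizes by degrees and differs from HITS even on graphs where HITS behaves well. One would prefer to keep the original output on those graphs and alter it only elsewhere.

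Earlier work mostly concerns particular algorithms. Ng, Zheng and Jordan [4] control HITS under perturbations that are small relative to the eigengap, and Donato, Leonardi and Tsaparas [8] prove its stability on a class of random graphs. Farach-Colton et al. [10] and Gaitonde and Mossel [11] analyze the accuracy and resistance to attack of PageRank variants. Gao [12] derives perturbation bounds for centralities defined by contractions, which is the direction opposite to our first question.

Our second question is an extension problem. Such problems have been studied for fixed metrics in analysis [13–16] and in differential privacy [17–19]. Here, however, the cost of a perturbation depends on the output being constructed, and stability on a class does not guarantee any stable extension (Example 1).

We use both the original $\ell_1$ form of stability and a weaker Euclidean form, called $\ell_2$-stability, which still bounds the gain from link spamming linearly. We prove the following results.

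1) If only forward-links are charged, every algorithm that satisfies the stability bound of PageRank with restart probability $\epsilon$ is a generalized surfer with the same $\epsilon$.
2) In the same model, an algorithm given on any class has an $\ell_2$-stable extension to all graphs if and only if it satisfies a pairwise inequality that we call *balance*. Balance remains sufficient when backward-links are charged too.
3) The extension moves by $O(\sqrt w)$ in $\ell_1$ under a perturbation of weight $w$. No larger exponent is possible in general.
4) Consider graphs with relative eigengap $\gamma$ on which HITS gives weight to a trusted majority. With both ends of a link charged, HITS on these graphs has an $\ell_2$-stable extension with constant $O(\gamma^{-2})$, and this order is optimal. A polynomial-time version has a constant of the same order and preserves the HITS ranking exactly.

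## 2 Overview of algorithms

Throughout, $\mathcal G^n$ is the class of directed graphs on $n\ge2$ pages, with loops allowed, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 HITS

Let $A$ be the adjacency matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. If $\sigma_1>\sigma_2$, HITS returns the nonnegative unit vectors $h,a$ with $Aa=\sigma_1h$ and $A^th=\sigma_1a$. Equivalently, $x=(h,a)/\sqrt2$ is the principal eigenvector of

$$B=\begin{pmatrix}0&A\\A^t&0\end{pmatrix},$$

whose eigenvalues are $\pm\sigma_i$.

### 2.2 PageRank and randomized HITS

PageRank is the stationary distribution of a surfer who restarts at a uniform page with probability $\epsilon$ and otherwise follows a uniform forward-link. A page without links is treated as pointing everywhere. Randomized HITS [5, 9] is defined similarly, except that its surfer alternates between forward-links and backward-links.

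## 3 Definitions and notations

A perturbation replaces $G$ by an arbitrary $\tilde G\in\mathcal G^n$, and a tilde marks quantities computed on $\tilde G$. Let $FP$ and $BP$ be the sets of pages whose forward-links and backward-links change. Let $c_i$ be the number of changed links into page $i$.

**Definition 1 ([1]).** *An algorithm with authority and hub vectors $a,h$, each summing to one, is stable on a class if there is a constant $k$ such that all $G,\tilde G$ in the class satisfy*

$$\|a-\tilde a\|_1\le k\Big(\sum_{i\in BP}c_ia_i+\sum_{j\in FP}h_j\Big).$$

The bound for PageRank in [1] needs only the sum over $FP$. To treat both ways of charging together, we let an algorithm assign weights to $N$ *nodes*, where node $i$ has a link list $G[i]$.

- In the *forward model*, the nodes are the pages, and $G[i]$ lists the pages to which $i$ points.
- In the *two-sided model*, $N=2n$. Each page has a hub node, which lists its forward-links, and an authority node, which lists its backward-links.

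In both models, put $\Delta=\Delta(G,\tilde G)=\{i:G[i]\ne\tilde G[i]\}$.

We write the output as a nonnegative unit vector $x=x(G)\in\mathbb R^N$, and call $p_i=x_i^2$ the *weight* of node $i$. For HITS, $x$ is as in Section 2.1. For PageRank, $p$ is the PageRank vector. For a set $U$ of nodes, $x_U$ is the restriction of $x$ to $U$, and $p(U)=\|x_U\|^2$.

**Definition 2.** *An algorithm is $\ell_1$-stable on $\mathcal S\subseteq\mathcal G^n$ with constant $k$ if $\|p-\tilde p\|_1\le k\,p(\Delta)$ for all $G,\tilde G\in\mathcal S$. It is $\ell_2$-stable with constant $k$ if $\|x-\tilde x\|^2\le k\,p(\Delta)$ for all such pairs.*

PageRank is $\ell_1$-stable in the forward model with constant $2(1-\epsilon)/\epsilon$ [1, 4]. Since

$$\|x-\tilde x\|^2\le\|p-\tilde p\|_1\le2\|x-\tilde x\|,\tag{1}$$

$\ell_1$-stability implies $\ell_2$-stability. The latter still limits link spamming. By the triangle inequality, every set $U$ satisfies

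$$\tilde p(U)\le2p(U)+2k\,p(\Delta).$$

**Definition 3.** *An algorithm is $\kappa$-balanced on $\mathcal S$ if all $G,\tilde G\in\mathcal S$ satisfy*

$$\|x-\tilde x\|^2\le\kappa\sum_{i\in\Delta}x_i\tilde x_i.$$

Thus a perturbed node is charged the geometric mean of its old and new weights. The same sum occurs in the minimax form of the quantum adversary bound [20].

We next define general surfers. Let $\Omega$ consist of a restart symbol $\star$ and all pairs (node, link list). Fix $0<\epsilon<1$. Let $J_G(x)\in\mathbb R^\Omega$ have entry $\sqrt\epsilon$ at $\star$, entry $\sqrt{1-\epsilon}\,x_i$ at $(i,G[i])$, and zeros elsewhere. Its squared entries describe what a surfer sees: with probability $\epsilon$ nothing, and otherwise a node drawn from $p$ together with its links. Direct expansion gives

$$\|J_G(x)-J_{\tilde G}(y)\|^2=(1-\epsilon)\Big(\|x-y\|^2+2\sum_{i\in\Delta}x_iy_i\Big).\tag{2}$$

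**Definition 4.** *A step is a 1-Lipschitz map $\Phi$ from the nonnegative unit vectors of $\mathbb R^\Omega$ to those of $\mathbb R^N$. The $\epsilon$-surfer with step $\Phi$ returns, on each graph $G$, the solution of $x=\Phi(J_G(x))$.*

The same step is used for all graphs. By (2), $\Phi\circ J_G$ contracts distances by the factor $\sqrt{1-\epsilon}$, so the solution is unique and is reached by iteration.

In terms of distributions, a step is any map that does not increase Hellinger distance. Every Markov kernel is such a map. PageRank uses the kernel that sends $\star$ to a uniform page and a link list to a uniform member. Randomized HITS, with $p=(h,a)/2$, is the analogous surfer in the two-sided model.

## 4 Results

The main results are Propositions 2 and 3. Sections 4.1 and 4.2 apply to both models.

### 4.1 Stability of surfers

**Proposition 1.** *Every $\epsilon$-surfer is $\kappa$-balanced on $\mathcal G^n$ with $\kappa=2(1-\epsilon)/\epsilon$. On any class, a $\kappa$-balanced algorithm is $\ell_2$-stable with constant $(\kappa+1)^2$.*

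Proof: By (2), balance with $\kappa=2(1-\epsilon)/\epsilon$ is equivalent to

$$\|x-\tilde x\|\le\|J_G(x)-J_{\tilde G}(\tilde x)\|.\tag{3}$$

A surfer satisfies (3) because its step is 1-Lipschitz.

For the second claim, put $d=\|x-\tilde x\|$ and $s=\|x_\Delta\|$. Balance and Cauchy–Schwarz give $d^2\le\kappa s(s+d)$. If $d>(\kappa+1)s$, the right side is at most $d^2\kappa(\kappa+2)/(\kappa+1)^2<d^2$, a contradiction. ∎

### 4.2 Extension to all graphs

Inequality (3) turns a condition involving the algorithm's own weights into an ordinary Lipschitz condition. We therefore extend the map $J_G(x(G))\mapsto x(G)$ to a step, and recover an algorithm by taking fixed points.

The following lemma is a version of the Kirszbraun–Valentine theorem [13]. Constructive proofs of that theorem appear in [15, 16], and our formula is adapted from [16]. The error term will be needed for the polynomial-time algorithm.

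**Lemma 1.** *Let $K\subseteq\mathbb R^\Omega\times\mathbb R^N$ be a closed convex cone. For a nonnegative unit vector $\xi$, let $(\rho,z)$ be the point of $K$ nearest to $(2\xi,0)$, and set*

$$\Phi_K(\xi)_i=\sqrt{z_i^2+\|\rho-\xi\|^2/N}.$$

*(i) $\Phi_K$ is a step.*

*(ii) Let $x$ be a nonnegative unit vector and $0\le\zeta\le1$. Suppose that $(\xi,x)$ is within distance $\zeta$ of $K$, and that $\langle(\xi,-x),e\rangle\le\zeta\|e\|$ for all $e\in K$. Then $\|\Phi_K(\xi)-x\|\le\sqrt{8\zeta}$.*

Proof: (i) Let $\Pi$ be the nearest-point map onto $K$. The standard inequality $\|\Pi w-\Pi w'\|^2\le\langle\Pi w-\Pi w',w-w'\rangle$ shows that $2\Pi-I$ is 1-Lipschitz. Since $K$ is a cone, $\Pi w\perp w-\Pi w$, so $2\Pi-I$ also preserves norms.

We have $(2\Pi-I)(2\xi,0)=2(\rho-\xi,z)$. Hence $\xi\mapsto(\rho-\xi,z)$ is 1-Lipschitz and norm-preserving. Finally, $\Phi_K(\xi)_i$ is the norm of the block $(z_i,(\rho-\xi)/\sqrt N)$, and replacing blocks by their norms preserves both properties.

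(ii) Put $w=(2\xi,0)$, $c=(\xi,x)$ and $e=\Pi w$. The vector $w-c=(\xi,-x)$ has norm $\sqrt2$ and is orthogonal to $c$. Also $\|e\|\le2$. Therefore

$$(\sqrt2+\zeta)^2\ge\|w-e\|^2=2-2\langle w-c,e\rangle+\|e-c\|^2\ge2-4\zeta+\|e-c\|^2.$$

So $\|e-c\|^2\le8\zeta$. Comparing block norms gives $\|\Phi_K(\xi)-x\|\le\|e-c\|$. ∎

**Proposition 2.** *Let $T$ be any algorithm defined on any nonempty class $\mathcal S\subseteq\mathcal G^n$, and let $\kappa=2(1-\epsilon)/\epsilon$. The following are equivalent.*

*(a) $T$ is $\kappa$-balanced on $\mathcal S$.*

*(b) $T$ agrees on $\mathcal S$ with an $\epsilon$-surfer.*

*(c) $T$ has an extension that is $\kappa$-balanced on $\mathcal G^n$.*

Proof: Proposition 1 gives (b)⇒(c), and (c)⇒(a) is immediate.

Assume (a). For $G\in\mathcal S$, write $x_G=x(G)$ and $\xi_G=J_G(x_G)$. Let $K$ be the convex cone generated by the finitely many vectors $(\xi_G,x_G)$. Since $\xi_G$ and $x_G$ are unit vectors, (3) says that

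$$\langle\xi_G,\xi_{\tilde G}\rangle\le\langle x_G,x_{\tilde G}\rangle\qquad(G,\tilde G\in\mathcal S).$$

Thus $(\xi_G,-x_G)$ has nonpositive inner product with every point of $K$. Lemma 1 with $\zeta=0$ gives $\Phi_K(J_G(x_G))=x_G$. By uniqueness of the fixed point, the surfer with step $\Phi_K$ returns $x_G$ on $G$. ∎

### 4.3 Characterization of stable algorithms

**Proposition 3.** *The following hold in the forward model.*

*(i) An algorithm that is $\ell_1$-stable on $\mathcal G^n$ with constant $2(1-\epsilon)/\epsilon$ is an $\epsilon$-surfer. An algorithm that is $\ell_2$-stable on $\mathcal G^n$ with constant $k>0$ is a $1/(k+1)$-surfer.*

*(ii) Let $T$ be any algorithm on a nonempty class $\mathcal S$. Let $\kappa^*$ be the infimum of its balance constants on $\mathcal S$, and let $k^*$ be the infimum of the $\ell_2$-stability constants of its extensions to $\mathcal G^n$. Then, with infinite values allowed,*

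$$\kappa^*/2\le k^*\le(\kappa^*+1)^2.$$

Proof: Consider an algorithm defined on $\mathcal G^n$ and two graphs $G,\tilde G$. Split $\Delta$ into $\Delta_1=\{i\in\Delta:p_i\le\tilde p_i\}$ and $\Delta_2=\Delta\setminus\Delta_1$. Let $G^*$ take its link lists from $\tilde G$ on $\Delta_1$, and from $G$ elsewhere. Then $\Delta(G,G^*)=\Delta_1$ and $\Delta(\tilde G,G^*)=\Delta_2$. Moreover,

$$p(\Delta_1)+\tilde p(\Delta_2)=\sum_{i\in\Delta}\min(p_i,\tilde p_i)\le\sum_{i\in\Delta}x_i\tilde x_i.$$

If the algorithm is $\ell_1$-stable with constant $k$, then (1) and the triangle inequality through $G^*$ show that it is $k$-balanced. If it is $\ell_2$-stable with constant $k$, then

$$\|x-\tilde x\|^2\le2\|x-x(G^*)\|^2+2\|\tilde x-x(G^*)\|^2$$

shows that it is $2k$-balanced.

This proves the lower bound in (ii). Together with Proposition 2 for $\mathcal S=\mathcal G^n$, it also proves (i). The upper bound in (ii) follows from Propositions 1 and 2. ∎

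In particular, as $n$ varies, extensions with bounded $\ell_2$-stability constants exist exactly when the balance constants are bounded.

*Example 1.* Take two pages. For $t=1,2$, let both pages point to page $t$ in $G_t$, and give page $t$ all the weight. In the forward model this algorithm is $\ell_1$-stable on $\{G_1,G_2\}$ with constant 2. It is not balanced, so it has no stable extension.

*Example 2.* Proposition 3 needs the forward model. In the two-sided model, put all weight on hub node 1 if the link $1\to2$ is present, and on authority node 2 otherwise. This algorithm is $\ell_1$-stable on $\mathcal G^n$ with constant 2, but it is not balanced.

### 4.4 Failure of extension in $\ell_1$

By (1), the extension in Proposition 2 satisfies $\|p-\tilde p\|_1\le2(\kappa+1)\sqrt{p(\Delta)}$. The square root cannot be improved. This remains true under a stronger hypothesis than balance, and with the larger charge of Definition 1.

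**Proposition 4 (Appendix).** *There is an absolute constant $k_0$ with the following property. For every $\alpha\in(1/2,1]$ and $C\ge1$, there are $n$, a class $\mathcal S\subseteq\mathcal G^n$, and an algorithm on $\mathcal S$ in the forward model such that:*

*(i) $\|p-\tilde p\|_1\le k_0\sum_{i\in FP}\min(p_i,\tilde p_i)$ on $\mathcal S$;*

*(ii) no assignment of probability vectors $a,h$ to all graphs, with $a=h=p$ on $\mathcal S$, satisfies*

$$\|a-\tilde a\|_1\le C\Big(\sum_{i\in BP}c_ia_i+\sum_{j\in FP}h_j\Big)^\alpha\qquad\text{for all }G,\tilde G\in\mathcal G^n.\tag{4}$$

## 5 Improvement of algorithms

We now stabilize HITS, working in the two-sided model. Fix $0<\gamma,\eta<1$ and a probability distribution $u$ on the nodes, which represents trust. Let $\mathcal H=\mathcal H(\gamma,\eta,u)$ consist of the graphs with at least one link that satisfy

$$\sigma_2\le(1-\gamma)\sigma_1,\qquad u\big(\{i:x_i^2\ge\eta u_i\}\big)\ge\frac{1+\eta}2,$$

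where $x$ is the HITS vector. For uniform $u$, the second condition says that somewhat more than half of the nodes have weight at least $\eta/N$. One may also concentrate $u$ on a few trusted authorities. There is no assumption on degrees and no upper bound on individual weights.

### 5.1 Balance of HITS

**Proposition 5.** *HITS is $\kappa$-balanced on $\mathcal H$ with $\kappa=12/(\gamma\eta^2)$.*

Proof: Let $G,\tilde G\in\mathcal H$ have symmetric matrices $B,M$ as in Section 2.1, top eigenvalues $\lambda,\mu$, and HITS vectors $x,y$. Put $\hat B=B/\lambda$ and $\hat M=M/\mu$. We use the following facts and their counterparts for $G$:

- (H1) $\|y\|^2=1$ and $\hat My=y$.
- (H2) $\sum_iu_i\mathbf 1[y_i^2\ge\eta u_i]\ge(1+\eta)/2$.
- (H3) $g^t\hat Mg\le(1-\gamma)\|g\|^2+\gamma\langle g,y\rangle^2$ for every $g$.

Let $\beta_i$ be the indicator of $i\in\Delta$, so that $B_{ij}=M_{ij}$ unless $\beta_i=\beta_j=1$. Define

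$$\delta=\sum_i\beta_ix_iy_i,\qquad m_i=\min(x_i,y_i),\qquad Q_B(g)=\|g\|^2-g^t\hat Bg,$$

and define $Q_M$ likewise. The idea is that $m$ is nearly a principal eigenvector of both matrices.

*Step 1: $Q_B(m)+Q_M(m)\le3\delta$.* Suppose $\lambda\ge\mu$; the other case follows by exchanging the graphs. Then

$$\hat B_{ij}\le\hat M_{ij}+\beta_j\hat B_{ij},\qquad\sum_{i,j}\beta_j\hat B_{ij}x_iy_j=\delta.\tag{5}$$

The vector $f=x-m$ is the positive part of $x-y$, and $f\le x$. Hence

$$f^t\hat Bf\ge f^t\hat B(x-y)\ge\langle f,x\rangle-f^t\hat My-\delta=\|f\|^2-\delta.$$

Also $Q_B(m)-Q_B(f)=\langle x-2f,x-\hat Bx\rangle=0$. Thus $Q_B(m)\le\delta$. Since $m_im_j\le x_iy_j$, (5) also gives $Q_M(m)\le Q_B(m)+\delta$.

*Step 2.* By (H3) for both graphs and Lagrange's identity,

$$Q_B(m)+Q_M(m)\ge\frac\gamma2\sum_{i,j}R_{ij},\qquad R_{ij}=(m_ix_j-m_jx_i)^2+(m_iy_j-m_jy_i)^2.$$

*Step 3.* Put $\omega_i=m_i^2/(x_i^2+y_i^2)$, with $0/0=0$. Apply Cauchy–Schwarz to the identity

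$$y_i(m_ix_j-m_jx_i)-x_i(m_iy_j-m_jy_i)=m_i(y_ix_j-x_iy_j).$$

Using also $2x_iy_i\le x_i^2+y_i^2$, we obtain

$$R_{ij}\ge\omega_i(y_ix_j-x_iy_j)^2\ge\omega_i\big(y_i^2x_j^2+x_i^2y_j^2-(x_i^2+y_i^2)x_jy_j\big).$$

Summing over $j$ gives $\sum_jR_{ij}\ge m_i^2(1-\langle x,y\rangle)=\frac12m_i^2\|x-y\|^2$.

*Step 4.* For every $i$,

$$m_i^2\ge\eta u_i\big(\mathbf 1[x_i^2\ge\eta u_i]+\mathbf 1[y_i^2\ge\eta u_i]-1\big).$$

So (H2) gives $\sum_im_i^2(x_j-y_j)^2\ge\eta^2(x_j-y_j)^2$ for every $j$.

Together, the four steps give $3\delta\ge\frac14\gamma\eta^2\|x-y\|^2$. ∎

### 5.2 Stabilized HITS

**Proposition 6 (Appendix).** *(i) There is a surfer that equals HITS on $\mathcal H(\gamma,\eta,u)$ and is $\ell_2$-stable on $\mathcal G^n$ with constant $169\gamma^{-2}\eta^{-4}$.*

*(ii) Let $\gamma,\eta,u$ and $\tau\in(0,1)$ be rational. There is a deterministic algorithm that is $\ell_2$-stable on $\mathcal G^n$ with constant $784\gamma^{-2}\eta^{-4}$ and that returns, on every graph in $\mathcal H(\gamma,\eta,u)$, the weights $(1-\tau)p_i+\tau/N$, where $p$ is the vector of HITS weights. Its running time is polynomial in $n$, $1/\gamma$, $1/\eta$, $1/\tau$ and the bit length of the parameters.*

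The algorithm in (ii) therefore ranks hubs and authorities exactly as HITS does on $\mathcal H$. Part (i) is immediate from Propositions 1, 2 and 5, but the cone it uses can have exponentially many generators. For (ii), we replace that cone by a semidefinite relaxation on which the proof of Proposition 5 still works.

### 5.3 Limits of the improvement

**Proposition 7.** *(i) Let $\gamma<1/4$ and $\eta=1/2$. For suitable arbitrarily large $n$ and suitable $u$, the $\ell_2$-stability constant of HITS on $\mathcal H$ is at least $1/(16\gamma^2)$. On the same classes, its constant in Definition 1 is unbounded.*

*(ii) If $(1+\eta)/2$ is replaced by $1/2$ in the definition of $\mathcal H$, then for even $n$ and uniform $u$, HITS on $\mathcal H$ has no $\ell_2$-stable extension.*

Proof: (i) In $G$, each of $q$ hubs points to each of $q$ authorities, and $s=\lfloor(1-2\gamma)q^2\rfloor$ further pages are isolated. Let $u$ be uniform on the $2q$ nodes that have links. In $\tilde G$, hub 1 also points to the $s$ isolated pages. Let $q\to\infty$.

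On the hubs, $\tilde A\tilde A^t=q\mathbf 1\mathbf 1^t+se_1e_1^t$. Its nonzero eigenvalues are those of

$$\begin{pmatrix}q^2&\sqrt{qs}\\\sqrt{qs}&s\end{pmatrix},$$

namely $\Lambda\sim q^2$ and $(1-2\gamma+o(1))q^2$. The eigenvector equations give $\tilde h_2=\dots=\tilde h_q$ and

$$\tilde h_1/\tilde h_2=\Lambda/(\Lambda-s)\to1/(2\gamma).$$

Consequently $\tilde h_2$ and the scores of the old authorities are asymptotic to $q^{-1/2}$. Each new authority has score asymptotic to $q^{-3/2}/(2\gamma)$. Since $1-2\gamma<(1-\gamma)^2$, both graphs lie in $\mathcal H$ for large $q$.

In $G$, the only perturbed node with positive weight is hub 1. Its score is multiplied by $1/(2\gamma)+o(1)$, and $1/(2\gamma)-1>1/(4\gamma)$. This proves the first claim. When scores are scaled to sum to one, the new authorities receive a total of $1-2\gamma+o(1)$, while the charge in Definition 1 is $1/q$. This proves the second.

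(ii) Split the pages into halves $V_1,V_2$, and let $G_t$ consist of all links within $V_t$, including loops. Both graphs have $\sigma_2=0$ and satisfy the weakened condition. Their union differs from each $G_t$ only at nodes of weight zero in $G_t$. A stable extension would have to return both HITS vectors on the union. ∎

## 6 Conclusions

When forward-links are charged, the $\ell_2$-stable algorithms are exactly the surfers with restarts, and balance decides whether a partially specified algorithm can be completed to one. For HITS, with both ends of a link charged, the same construction gives $\ell_2$-stability on all graphs without changing the ranking on $\mathcal H$.

Several questions remain. We have no characterization of the two-sided stable algorithms that are not balanced. We do not know which algorithms have $\ell_1$-stable extensions. Finally, the algorithm of Proposition 6(ii) solves large semidefinite programs, and an experimental study would need a much faster step.

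## 7 Appendix

### Proof of proposition 4

We follow the strategy of Johnson and Lindenstrauss [22]: prescribe a linear map on a net in a nearly Euclidean subspace of $\ell_1$, and then linearize a supposed extension.

Let $d$ be large and even, and put $L=\ln d$. By Kashin's theorem [21], there is a subspace $Y\subset\mathbb R^d$ of dimension $d/2$ on which $\|v\|_1\ge c_0\sqrt d\,\|v\|$, where $c_0>0$ is absolute. Let $P$ be the orthogonal projection onto $Y$.

Choose an orthogonal matrix $W$ such that all entries of $WP$ have absolute value at most $L/\sqrt d$. A random $W$ works, since each entry violates this bound with probability at most $2e^{-L^2/2}$. Define $\sigma>0$ by $(3\sigma)^\alpha=1/(8CL^2)$, and take an integer $r\ge\max(3/\sigma,2d^{3/2}L)$.

**The class.** Use $d$ groups of $2r$ pages, so $n=2rd$. For $v\in\mathbb R^d$, let $\bar v$ be $v$ with its entries clipped to $[-L,L]$. In the graph $G_v$, each of the first $\lfloor r(1+\bar v_i/L)\rfloor$ pages of group $i$ points to its cyclic successor in the group. There are no other links. The number of links in which $G_v$ and $G_{v'}$ differ is within $d$ of $(r/L)\|\bar v-\bar v'\|_1$. These links have distinct sources and distinct targets.

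Let $V=\{v\in Y:\|v\|_\infty,\|Wv\|_\infty\le L\}$. Let $V_0$ be a maximal subset of $V$ with pairwise $\ell_1$ distances at least $2dL/r$, and put $\mathcal S=\{G_v:v\in V_0\}$. On $G_v\in\mathcal S$, give the pages of group $i$ the weights

$$\frac1n\Big(1\pm\frac{(Wv)_i}{2L}\Big),$$

with the plus sign on the first $r$ pages and the minus sign on the others.

For distinct $v,v'\in V_0$, we have $|FP|\ge r\|v-v'\|_1/(2L)$, and all weights are at least $1/(2n)$. Hence

$$\sum_{i\in FP}\min(p_i,\tilde p_i)\ge\frac{\|v-v'\|_1}{8Ld},\qquad\|p-\tilde p\|_1=\frac{\|W(v-v')\|_1}{2Ld}\le\frac{\|v-v'\|_1}{2c_0Ld}.$$

This proves (i) with $k_0=4/c_0$.

**A supposed extension.** Suppose that $a,h$ satisfy (4). Take the difference between the authority weights of the first and second halves of group $i$ in $G_v$, multiply it by $2Ld$, and clip the result to $[-L,L]$. Call this number $F_i(v)$. Then $F(v)=Wv$ on $V_0$, and

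$$\|F(v)-F(v')\|_1\le2Ld\,\|a(G_v)-a(G_{v'})\|_1.$$

For each $i$, let $v^{(i)}$ be any vector that differs from $v$ only in coordinate $i$. The charge for passing from $G_v$ to $G_{v^{(i)}}$ is at most the hub weight plus the authority weight of group $i$ in $G_v$. These bounds sum to 2, so concavity gives

$$\sum_i\|F(v)-F(v^{(i)})\|_1\le4CLd^{2-\alpha}.\tag{6}$$

Let $g,g'$ be independent standard Gaussian vectors, and put $v=Pg+\sigma g'$. We estimate $I=\mathbb E\langle F(v),WPg\rangle$ in two ways.

*Lower bound.* Except with probability at most $6de^{-L^2/2}$, we have $Pg\in V$ and $\|g'\|_\infty\le L$. In that case choose $v_0\in V_0$ with $\|v_0-Pg\|_1\le2dL/r$. The graphs $G_{v_0}$ and $G_v$ differ in at most $r\sigma d+3d\le\sigma n$ links, and each link is charged at most $3/n$ in $G_{v_0}$. Thus

$$\|F(v)-WPg\|_1\le2LdC(3\sigma)^\alpha+\|W(v_0-Pg)\|_1\le\frac d{4L}+1.$$

It follows that $|\langle F(v)-WPg,WPg\rangle|\le d/4+L$. This inner product has second moment polynomial in $d$, so the exceptional event contributes $o(1)$ to its expectation. Since $\mathbb E\|WPg\|^2=d/2$, we get $I\ge d/5$ for large $d$.

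*Upper bound.* The centered Gaussian vector $Pg-Pg'/\sigma$ is uncorrelated with $v$, and hence independent of it. Also, $v^{(i)}=v-\sigma g'_ie_i$ is independent of $g'_i$. Therefore

$$I=\frac1\sigma\mathbb E\langle F(v),WPg'\rangle=\frac1\sigma\sum_i\mathbb E\big[g'_i\langle F(v)-F(v^{(i)}),WPe_i\rangle\big].$$

By (6) and the choice of $W$,

$$I\le\frac1\sigma\cdot\frac L{\sqrt d}\cdot4CLd^{2-\alpha}\,\mathbb E\|g'\|_\infty=d^{3/2-\alpha}L^{O(1)}=o(d).$$

This contradicts the lower bound. ∎

### Proof of proposition 6

Only (ii) remains. We may assume that $\mathcal H$ is nonempty, since otherwise a constant output suffices. Put $\kappa=12/(\gamma\eta^2)$ and $\epsilon=2/(\kappa+2)$. Let $\theta\le1/(2N)$ be the reciprocal of an integer, to be chosen below. The relaxation combines pairwise distributions with semidefinite constraints, as in [23]. Relaxations are used for Lipschitz extensions under a fixed metric in [18].

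**Local models.** A *label* of node $i$ is a triple $(y_i,\beta_i,\mu_i)$ with

$$y_i\in\theta\mathbb Z\cap[0,1],\qquad\beta_i\in\{0,1\},\qquad\mu_i\in\theta\mathbb Z\cap[1,N].$$

Let $G$ be any graph, with symmetric matrix $B$. A *local model* of $G$ specifies, for every pair of nodes $i,j$ (possibly equal), a joint distribution of their labels and of a bit $M_{ij}=M_{ji}$. The distribution of the label of $i$ must not depend on $j$. With probability one, we require $\mu_i=\mu_j$, and $M_{ij}=B_{ij}$ unless $\beta_i=\beta_j=1$.

Write $\hat M_{ij}=M_{ij}/\mu_i$. By linearity, $\mathbb E$ is defined on any sum of terms that each involve one pair of nodes. We impose two further conditions.

- (M1) Conditioned on any label of any node $i$, the expectations of $\|y\|^2-1$ and $(\hat My)_i-y_i$ are at most $3N\theta$ in absolute value, and (H2) holds in expectation.
- (M2) Let $g_i=g_i(y_i)$ be any real functions on the grid, and put $|g|^2=\sum_i\sum_sg_i(s)^2$, where $s$ runs over the grid. Then

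$$\mathbb E\Big(\sum_ig_i\Big)^2\ge-\theta^2|g|^2,$$

$$\mathbb E\big[(1-\gamma+3N\theta)\|g\|^2+\gamma\langle g,y\rangle^2-g^t\hat Mg\big]\ge-\theta^2|g|^2.$$

After clearing the conditioning, these are linear constraints and two linear matrix inequalities, of total size polynomial in $N/\theta$.

Every $\tilde G\in\mathcal H$ gives a deterministic *rounded model* of $G$. Use its matrix $M$, round its HITS vector and its top eigenvalue up to the grid, and let $\beta$ indicate $\Delta(G,\tilde G)$. Rounding preserves (H2), and changes $\|y\|^2$ and each $(\hat My)_i-y_i$ by at most $2N\theta$. In operator norm, it changes $yy^t$ by at most $2N\theta$ and $\hat M$ by at most $\theta$. So (M1) holds, and (M2) holds even with zero on the right.

**The cone.** To a local model of $G$, associate the point $e=(\rho,z)$ given by

$$\rho_\star=\sqrt\epsilon,\qquad\rho_{(i,G[i])}=\sqrt{1-\epsilon}\;\mathbb E[(1-\beta_i)y_i],\qquad z=\mathbb Ey,$$

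with all other entries of $\rho$ zero. Let $K_G$ be the convex cone generated by these points, and let $K=\sum_GK_G$. These cones are closed, since they are generated by compact subsets of the hyperplane $\rho_\star=\sqrt\epsilon$.

Let $Z_G$ set to zero every coordinate $(i,X)$ with $X\ne G[i]$. Given a local model of another graph $G'$, change $\beta_i$ to 1 for all $i\in\Delta(G,G')$. This averages the constraints in (M1) and leaves (M2) unchanged, so the result is a local model of $G$. Its point is the image of the old point under $Z_G$. Consequently

$$Z_GK=K_G\subseteq K.\tag{7}$$

Let $s(G)$ be the output of the $\epsilon$-surfer with step $\Phi_K$. By Proposition 1, for every value of $\theta$,

$$\|s-\tilde s\|\le(\kappa+1)\|s_\Delta\|\qquad\text{on }\mathcal G^n.\tag{8}$$

**Accuracy on $\mathcal H$.** Fix $G\in\mathcal H$, with HITS vector $x$ and top eigenvalue $\lambda$, and fix a local model of $G$. We repeat the proof of Proposition 5 under $\mathbb E$.

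Every term in that proof involves at most two nodes, and $m_i,f_i,\omega_i$ depend only on $y_i$. The two cases of Step 1 are handled by multiplying each term by $\mathbf 1[\mu_i\le\lambda]$ or $\mathbf 1[\mu_i>\lambda]$ and adding the results. This is consistent because $\mu_i=\mu_j$ within each pair. All termwise inequalities remain exact, as do (H1) and (H2) for $G$. The remaining ingredients are the following.

- Step 1 uses $(\hat My)_i=y_i$, and Steps 2 and 3 use $\|y\|^2=1$. Each is used a bounded number of times for each $i$, multiplied by a function of the label of $i$ with absolute value at most one. By (M1), the total error is $O(N^2\theta)$.
- Step 2 uses (H3) for $M$ with $g=m$. Here $|g|^2\le2N/\theta$, so by (M2) the error is $O(N^2\theta)$.
- Step 2 also uses $m^tDm\ge0$, where $D=(1-\gamma)I+\gamma xx^t-\hat B$ is positive semidefinite with trace at most $N$. Taking $g_i=b_im_i$ in (M2), for arbitrary reals $b_i$, gives $\mathbb E[mm^t]\succeq-2\theta I$. So the error is at most $2N\theta$.
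- Step 4 uses (H2) multiplied by $(x_j-y_j)^2$. By (M1), there is no error.

We conclude that

$$\mathbb E\|x-y\|^2\le\kappa\,\mathbb E\delta+O(\kappa N^2\theta).$$

The left side is at least $2-2\langle x,z\rangle-3N\theta$. Multiplying by $\epsilon/2$ and using $\kappa\epsilon/2=1-\epsilon$ gives

$$\langle(J_G(x),-x),e\rangle=\epsilon-\epsilon\langle x,z\rangle-(1-\epsilon)\mathbb E\delta\le O(N^2\theta).$$

Since $\|e\|\ge\sqrt\epsilon$, the inner-product hypothesis of Lemma 1(ii) holds on $K_G$ with $\zeta=O(N^2\theta/\sqrt\epsilon)$. By (7), it holds on all of $K$. The rounded model of $G$ obtained from $G$ itself has its point within $\sqrt{2N}\theta$ of $(J_G(x),x)$, which gives the other hypothesis. For $\zeta\le1$, Lemma 1 and contraction now yield

$$\|s(G)-x\|\le\frac{\sqrt{8\zeta}}{1-\sqrt{1-\epsilon}}\le\frac{2\sqrt{8\zeta}}\epsilon.$$

Choose an inverse-polynomial $\theta$ that makes this at most $b=\sqrt{\tau/N}$.

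**Computation.** We iterate $\Phi_K\circ J_G$. Errors in individual iterations accumulate by a factor of at most $2/\epsilon$. It therefore suffices to project a vector $w=(2J_G(x),0)$, for any given nonnegative unit $x$, with inverse-polynomial accuracy. Since $Z_Gw=w$, (7) shows that its projection onto $K$ equals its projection onto $K_G$.

Consider families $\nu$ of pair distributions that satisfy all the constraints except (M2), scaled by a common factor $t$ with $0\le t\le\lceil2/\sqrt\epsilon\rceil$. They form an explicit rational polytope of polynomial size, and the point $e(\nu)$ is linear in $\nu$. Let $v(\nu)\ge0$ be the least number for which (M2) holds with right side $-(t\theta^2+v(\nu))|g|^2$. This is a convex function, computed from two smallest eigenvalues.

The ellipsoid method minimizes an efficiently evaluable convex Lipschitz function over an explicit rational polytope, to a given additive error $\chi\le1$, in polynomial time [24]. Apply it to

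$$\|w-e(\nu)\|+4v(\nu)/\theta^2.$$

The projection of $w$ has norm at most 2, so it is represented in the polytope. Hence the minimum is at most $d_0=\operatorname{dist}(w,K_G)\le2$.

Let $\nu$ be the computed solution. Adding $v(\nu)/\theta^2$ times any rounded model restores (M2). This gives a point $e'\in K_G$ within $2v(\nu)/\theta^2$ of $e(\nu)$, and so

$$\|w-e'\|+2v(\nu)/\theta^2\le d_0+\chi.$$

It follows that $\|e'-e(\nu)\|\le\chi$, and that the squared distance from $e'$ to the projection is at most $(d_0+\chi)^2-d_0^2\le5\chi$. Thus $e(\nu)$ approximates the projection as required. We can therefore compute, in polynomial time, a nonnegative unit vector within $b$ of $s(G)$.

**The final output.** Membership in $\mathcal H$ can be decided exactly in polynomial time, by root isolation for the characteristic polynomial and arithmetic in $\mathbb Q(\sigma_1)$. The same arithmetic gives the HITS weights exactly, as algebraic numbers.

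Let $r(G)$ be the HITS vector if $G\in\mathcal H$, and the computed approximation to $s(G)$ otherwise. In both cases $\|r(G)-s(G)\|\le b$. Output the unit vector $o$ with

$$o_i=\sqrt{(1-\tau)r_i^2+\tau/N}.$$

On $\mathcal H$, this has the stated weights. If $G\ne\tilde G$, then $\Delta$ is nonempty, so

$$\|o_\Delta\|\ge\max\big(b,\sqrt{1-\tau}\,\|r_\Delta\|\big).$$

By (8),

$$\|o-\tilde o\|\le\sqrt{1-\tau}\,\|r-\tilde r\|\le(\kappa+1)\big(\sqrt{1-\tau}\,\|r_\Delta\|+b\big)+2b\le(2\kappa+4)\|o_\Delta\|.$$

Finally, $(2\kappa+4)^2\le784\gamma^{-2}\eta^{-4}$. ∎
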